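# Private Federated Frank-Wolfe: The Minimax Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Federated Frank-Wolfe algorithm (FedFW) exchanges vertices of the feasible set instead of gradients, in the hope that vertices reveal less about the data. We determine what this geometry makes possible under differential privacy when the server is not trusted. Consider smooth convex learning over a polytope with $n$ clients, $m$ records per client and gradient heterogeneity $\zeta$, and let $M=m\varepsilon\sqrt n$. We give an $(\varepsilon,\delta)$-private protocol with excess risk $\tilde{\mathcal O}(m^{-1/2}+M^{-2/3}+\sqrt{\zeta/M})$. The bound is polylogarithmic in the number of vertices and has no other dependence on the dimension. On the $\ell_1$-ball, we prove that the better of this protocol and noisy gradient sharing is minimax optimal among all interactive protocols, up to logarithmic factors, in every dimension and at every level of heterogeneity. For a bounded number of clients, FedFW with randomized vertices already attains the new rate.

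## 1 Introduction

We study private federated learning (FL) for the constrained problem

$$
\min_{x\in\mathcal D}\;F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\omega\sim\mathcal P_i}\,f(x,\omega),\tag{1}
$$

where $\mathcal D\subset\mathbb R^p$ is a polytope and the loss is smooth and convex. Client $i$ holds $m$ independent records from an unknown distribution $\mathcal P_i$. Everything it sends must be $(\varepsilon,\delta)$-differentially private with respect to each record. The main example is Lasso or logistic regression with bounded features over the $\ell_1$-ball, with $p$ far larger than the number of records.

The usual approach is to share noisy gradients. In the main example, a record's gradient can have Euclidean norm of order $\sqrt p$, and the resulting privacy error is $\sqrt p/M$, where

$$M:=m\varepsilon\sqrt n .$$

This guarantee is vacuous once $p\ge M^2$. A trusted curator can avoid the factor $\sqrt p$ by releasing only a noisy output of the linear minimization oracle (LMO) at the global gradient [8, 9]. In FL, however, no participant knows the global gradient.

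Dadras, Banerjee, Prakhya and Yurtsever [1] showed how to solve (1) with local LMO calls. They argued that the resulting messages protect privacy and suggested that noise could be added without harming convergence. Their evidence is a reconstruction experiment. This leaves two questions. Can local linear minimization remove the dimension from the cost of privacy? What is the best accuracy that any protocol can achieve?

We answer both. Let $\zeta$ be the root-mean-square distance between the clients' population gradients and their average. On the $\ell_1$-ball, with normalized losses, the minimax excess risk is

$$
\tilde\Theta\left(\frac1{\sqrt{nm}}+\min\left\{1,\ \frac{\sqrt p}{M},\ \frac1{\sqrt m}+\frac1{M^{2/3}}+\sqrt{\frac{\zeta}{M}}\right\}\right).\tag{2}
$$

The last entry of the minimum is attainable on every polytope. To our knowledge, it is the first guarantee for heterogeneous clients without a trusted server that avoids polynomial dependence on the dimension in this geometry. The term $\sqrt{\zeta/M}$ is a privacy cost of heterogeneity. It is absent with a trusted server, and it is absent from the Euclidean minimax rate without one [5].

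Section 2 reviews related work. Section 3 presents a private version of FedFW and its guarantee (Theorem 1). Section 4 develops a variant in which the clients pool their privacy budgets (Theorem 2). Section 5 establishes (2) (Theorem 3), and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Related Work

**Private federated learning.** Our privacy model is the inter-silo record-level model of Lowy and Razaviyayn [4]. For losses that are Lipschitz in the Euclidean norm, they found the optimal rate for identical clients. Gao et al. [5] attained the same rate under arbitrary heterogeneity. These rates are polynomial in $p$. Zhang, Nakada and Zhang [6] proved a dimension-dependent lower bound for sparse mean estimation with identical clients under pure privacy. Our bound in Appendix D.4 reflects the same phenomenon under approximate privacy. Li et al. [7] study private transfer learning, where heterogeneity enters as a bias relative to one target client. Separations between distributed and central privacy are also known for two-party computation [12] and for selection in the local and federated aggregation models [13, 14].

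**Frank-Wolfe methods.** FedFW [1] applies the penalty method of [2] to the consensus constraint. Frank-Wolfe methods tolerate inexact LMO calls [3]. Talwar, Thakurta and Zhang [8] used this tolerance to obtain a nearly optimal private Lasso with a trusted curator, and population guarantees followed in [9, 10]. Our first algorithm combines FedFW with this idea, through the exponential mechanism [11].

**Techniques.** Our second algorithm uses Moreau envelopes of the local objectives, as in [15], the stability of regularized minimizers, as in [16], and Maurey's sampling argument [17]. Its new ingredients are a dimension-free sensitivity bound for these envelopes and a private rounding procedure whose noise averages out over clients. The lower bounds use fingerprinting [18] in its Fisher information form [19, 20], the cut-and-paste property of protocols [21], and planted-coordinate arguments from distributed estimation [22, 23].

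## 3 Private Federated Frank-Wolfe Algorithm

Let $\mathcal D$ be the convex hull of a set $\mathcal A$ of $N\ge2$ vertices, and let $F^*=\min_{\mathcal D}F$. Client $i$ holds $S_i=(\omega_{i1},\dots,\omega_{im})$, and all records are independent. Its empirical loss is $\hat f_i=\frac1m\sum_l f(\cdot,\omega_{il})$.

**Assumption 1 (Losses).** There is a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, such that:

- $\|s\|\le1$ and $\|s\|_2\le 1$ for every $s\in\mathcal A$;
- each $f(\cdot,\omega)$ is convex and $L$-smooth on $\mathbb R^p$ with respect to $\|\cdot\|$, where $L\in[0,1]$;
- $\|\nabla f(x,\omega)\|_*\le1$ for all $x\in\mathcal D$ and all $\omega$.

The constants are normalizations. On the $\ell_1$-ball we take $\|\cdot\|=\|\cdot\|_1$ and $N=2p$. The assumption then holds for the logistic loss and for $\frac14(\langle a,x\rangle-b)^2$ when features and labels lie in $[-1,1]$.

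**Assumption 2 (Heterogeneity).** For all $x\in\mathcal D$, $\ \frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|_2^2\le\zeta^2$.

This standard assumption concerns only population gradients. Empirical gradients may be much farther apart. We use it for accuracy and never for privacy.

**Definition 1 (Private protocol).** A protocol produces a finite sequence of messages $\Pi$, called the transcript. Each message of client $i$ is drawn from a distribution that depends on $S_i$ and the earlier messages. Each server message is drawn from a distribution that depends only on the earlier messages. The last message is the output $\hat x\in\mathcal D$. The protocol is $(\varepsilon,\delta)$-private if

$$\Pr[\Pi(S)\in E]\le e^\varepsilon\Pr[\Pi(S')\in E]+\delta$$

for every event $E$ whenever $S$ and $S'$ differ in one record of one client.

The definition allows arbitrary local computation, data reuse, public randomness and independent private randomness. It excludes cryptographic resources such as secure aggregation.

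Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/e$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide factors polylogarithmic in $N,n,m,1/\delta$. We write

$$
\rho:=\frac{\varepsilon^2}{9\log(1/\delta)},\qquad
R(y):=\frac1{\sqrt m}+\frac1y+\Big(\frac L{y^2}\Big)^{1/3}+\sqrt{\frac\zeta y}.
$$

FedFW keeps local models $X=(x_1,\dots,x_n)$ with average $\bar x$. Up to a rescaling of the penalty, it takes Frank-Wolfe steps on

$$
\Phi(X)=\frac1n\sum_{i=1}^n\Big[f_i(x_i)+\frac\lambda2\|x_i-\bar x\|_2^2\Big].\tag{3}
$$

Each local model is determined by the vertices that its client has already sent. Given the transcript, changing one record therefore changes each vertex's LMO score by at most $2/m$, however large $\lambda$ is. It suffices to randomize the LMO.

> **Algorithm 1: DP-FedFW**
>
> **Input:** $T,\lambda,\beta$ and a public starting point $x_1^1=\dots=x_n^1\in\mathcal D$.
>
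> For $t=1,\dots,T$, with $\eta_t=2/(t+1)$:
>
> 1. Client $i$ computes $g_i^t=\nabla\hat f_i(x_i^t)+\lambda(x_i^t-\bar x^t)$.
> 2. It sends a vertex $s_i^t$ drawn with probability proportional to $\exp(-\beta\langle g_i^t,s\rangle)$.
> 3. It sets $x_i^{t+1}=(1-\eta_t)x_i^t+\eta_ts_i^t$. The server broadcasts $\bar x^{t+1}$.
>
> **Output:** $\hat x=\bar x^{T+1}$.

### 3.1 Convergence Guarantees

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Set $T=\lceil1+(Lm\varepsilon)^{2/3}+\zeta m\varepsilon\rceil$, $\lambda=\zeta\sqrt T/4$ and $\beta=m\sqrt{\rho/(8T)}$. Then DP-FedFW is $(\varepsilon,\delta)$-private, and

$$\mathbb E F(\hat x)-F^*\le\tilde{\mathcal O}\big(R(m\varepsilon)\big).$$

**Remark 1.** The heterogeneity term balances the consensus error $\zeta/\sqrt T$ against the privacy error $\sqrt T/(m\varepsilon)$. The $T^{-1/2}$ convergence of FedFW is listed as its main limitation in [1]. Theorem 3 shows that, for a bounded number of clients in high dimension, a faster method would not improve the final private accuracy beyond logarithmic factors.

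### 3.2 Vertices Versus Gradients

The following standard guarantee for noisy gradient sharing is our baseline.

**Proposition 1.** On the $\ell_1$-ball, under Assumption 1, there is an $(\varepsilon,\delta)$-private protocol with excess risk $\tilde{\mathcal O}\big((nm)^{-1/2}+\sqrt p/M\big)$.

Fix $n,\varepsilon,\zeta$ and a target accuracy. Proposition 1 asks for about $\sqrt p$ records per client. Theorem 1 asks for $\mathrm{polylog}(p/\delta)$ records, and each upload is a single signed index.

## 4 Design Variants

### 4.1 Pooling the privacy budgets

Theorem 1 does not improve with $n$, because the error of a randomized LMO is a bias that survives averaging. To replace $m\varepsilon$ by $M$, we need messages with additive noise and dimension-free sensitivity.

We represent a model as the average of $T$ distributions over vertices. The server maintains candidate sets $B_1,\dots,B_T\subseteq\mathcal A$. Let $\mathcal U(B)$ be the set of tuples $u=(u_1,\dots,u_T)$ in which $u_t$ is a probability distribution on $B_t$, and put

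$$x(u)=\frac1T\sum_{t=1}^T\sum_{s\in B_t}u_t(s)\,s .$$

Given a public point $z$, client $i$ solves the local convex problem

$$
\psi_i(z)=\min_{u\in\mathcal U(B)}\Big\{\hat f_i(x(u))+\frac\lambda2\|x(u)-z\|_2^2-\frac1{\beta T}\sum_{t=1}^TH(u_t)\Big\},\tag{4}
$$

where $H$ is the Shannon entropy. Let $u_i(z)$ be the unique minimizer. As a Moreau envelope of a closed convex function, $\psi_i$ is convex and $\lambda$-smooth in the Euclidean norm, with $\nabla\psi_i(z)=\lambda\big(z-x(u_i(z))\big)$.

Together, the two regularizers limit the Euclidean sensitivity of this gradient to $\sqrt{\lambda\beta}/m$ (Lemma 5). The server can thus minimize $\psi=\frac1n\sum_i\psi_i$ privately. At a near-minimizer $z$, the average $\bar u=\frac1n\sum_i u_i(z)$ represents a good model.

The difficulty is that nobody knows $\bar u$, and $z$ is not a substitute for it. Two points of the $\ell_1$-ball can be very close in Euclidean distance and have very different losses.

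We therefore round $\bar u$ without learning it. A noisy vote finds a half of each $B_t$ that carries at least a quarter of the mass of $\bar u_t$. The server commits to that half with probability $1/4$ and otherwise leaves $B_t$ unchanged. The mass left over can always be assigned to the second outcome. Hence the rounding is exactly unbiased whenever the vote has constant accuracy.

> **Algorithm 2: DP-FedFW with pooling**
>
> **Input:** $K,J,T,\lambda,\beta,\rho'$. Initialize $B_1=\dots=B_T=\mathcal A$.
>
> Repeat for $K$ stages:
>
> 1. **Consensus.** The server runs $J$ rounds of the method of Lemma 4 on $\psi$. Client $i$ answers each gradient query with $\nabla\psi_i$ plus $\mathcal N\big(0,\frac{J\lambda\beta}{2m^2\rho'}I_p\big)$ noise. Let $z$ be the result.
> 2. **Vote.** The server splits each $B_t$ into halves $B_t^0,B_t^1$ whose sizes differ by at most one. For a singleton, both halves equal $B_t$. Client $i$ sends $w_i=\big(u_{i,t}(z)(B_t^1)\big)_{t\le T}$ plus $\mathcal N\big(0,\frac{T\beta^2}{2m^2\rho'}I_T\big)$ noise. Set $C_t=B_t^1$ if the average of the $t$-th entries is at least $1/2$, and $C_t=B_t^0$ otherwise.
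> 3. **Commit.** Independently for each $t$, replace $B_t$ by $C_t$ with probability $1/4$.
>
> **Output:** $\hat x=\frac1T\sum_t s_t$, for arbitrary $s_t\in B_t$.

We use the parameters

$$
\begin{gathered}
K=\big\lceil32(\lceil\log_2N\rceil+\log m)\big\rceil,\quad \rho'=\frac\rho{2K},\quad M_0=m\sqrt{\frac{n\rho'}{32\log(2m)}},\quad\alpha=R(M_0),\\
T=1+\lfloor L/\alpha\rfloor,\quad\beta=1/\alpha,\quad\lambda=\alpha+\zeta^2/\alpha,\quad J=\lceil1+\zeta/\alpha\rceil .
\end{gathered}\tag{5}
$$

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 with parameters (5) is $(\varepsilon,\delta)$-private, and

$$\mathbb EF(\hat x)-F^*\le\tilde{\mathcal O}\big(R(M)\big).$$

It uses $\tilde{\mathcal O}(1+\zeta/R(M))$ communication rounds. Its output is an average of at most $1+L/R(M)$ vertices.

**Remark 2.** Local computation also reduces the number of rounds. At target accuracy $\alpha$, the bound for Algorithm 1 calls for about $L/\alpha+\zeta^2/\alpha^2$ rounds. Algorithm 2 uses $\tilde{\mathcal O}(1+\zeta/\alpha)$.

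### 4.2 Unknown heterogeneity

The risk bound of Theorem 2 does not require knowledge of $\zeta$. It is trivial if $M\le1$ or $\zeta\ge M$. Otherwise, run Algorithm 2 with the guesses $2^j/M$ for $0\le j\le\lceil2\log_2M\rceil$, dividing the budget $\rho/2$ equally among the runs. Call the outputs $\hat x_j$.

With the remaining budget, each client reports the numbers $\hat f_i(\hat x_j)-\hat f_i(\hat x_0)$ with Gaussian noise. Each has sensitivity at most $4/m$. The server selects the smallest average. By Lemma 3, this selection adds $\tilde{\mathcal O}(1/M+1/\sqrt m)$ to the risk.

## 5 Minimax Optimality

Let $\mathcal D$ be the unit $\ell_1$-ball and $\|\cdot\|=\|\cdot\|_1$. Define

$$\mathcal R=\sup_f\ \inf_{\text{protocol}}\ \sup_{\mathcal P_1,\dots,\mathcal P_n}\ \big(\mathbb EF(\hat x)-F^*\big),$$

where $f$ satisfies Assumption 1, the protocol is $(\varepsilon,\delta)$-private, and the distributions satisfy Assumption 2.

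**Theorem 3.** Let $n\ge2$, $m,p\ge1$, $\zeta\ge0$, $L\in[0,1]$ and $\delta\le1/(4000nm^2)$. Then

$$
\mathcal R=\tilde\Theta\left(\frac1{\sqrt{nm}}+\min\Big\{1,\ \frac{\sqrt p}M,\ R(M)\Big\}\right).
$$

The lower bound loses only a factor $\mathcal O(\sqrt{\log n})$.

In high dimension, the theorem has three consequences.

- **Heterogeneity has a threshold.** Its cost is below the sampling term $m^{-1/2}$ exactly when $\zeta\le\varepsilon\sqrt n$. Larger federations tolerate more heterogeneity at no cost.
- **Sampling noise does not pool.** Every privacy term decreases with $n$. The term $m^{-1/2}$ remains until $n\gtrsim p/(m\varepsilon^2)$, where gradient sharing takes over.
- **Trust changes the exponent.** Take $n=2$, $\varepsilon=L=1$, $\zeta=\sqrt m$ and $p\ge m^2$, with $p$ and $1/\delta$ polynomial in $m$. The minimax risk is $\tilde\Theta(m^{-1/4})$. A trusted curator attains $\tilde{\mathcal O}(m^{-1/2})$ by running Algorithm 1 on the pooled records as a single client. The proof applies because Lemma 3 does not require identical distributions.

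The same arguments determine the rate under weaker notions of similarity.

**Corollary 1.** Let $2\le q<\infty$, and replace Assumption 2 by $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|_q^q\le\zeta^q$. Then Theorem 3 holds with $\sqrt{\zeta/M}$ replaced by $(\zeta^q/M^2)^{1/(q+2)}$.

## 6 Conclusions

Local linear minimization gives a provable privacy advantage in FL. Over a polytope, the polynomial dependence on the dimension can be replaced by a dependence on how much the clients disagree. On the $\ell_1$-ball, the resulting rate is optimal up to logarithmic factors among all interactive protocols.

Several limitations remain. We have not optimized the logarithmic factors, and the powers of $\log N$ matter for polytopes with exponentially many vertices. Algorithm 2 solves its local convex problems exactly and sends dense vectors. We do not prove that sparse messages attain its rate for large $n$. The lower bounds do not apply to cryptographic protocols. Non-convex losses and pure differential privacy are left open.

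## A Preliminaries

The letter $C$ denotes universal constants. Sensitivity means the largest change caused by replacing one record. We use the following facts about zero-concentrated differential privacy (zCDP) from [24].

- An $(\varepsilon_0,0)$-private mechanism is $\varepsilon_0^2/2$-zCDP.
- Adding $\mathcal N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy. For our $\rho$, this implies $(\varepsilon,\delta)$-privacy.

**Lemma 1 (Consensus).** For $x_1,\dots,x_n,z\in\mathcal D$ and $\lambda>0$,

$$F(\bar x)\le\frac1n\sum_i\Big[f_i(x_i)+\frac\lambda2\|x_i-z\|_2^2\Big]+\frac{\zeta^2}{2\lambda}.$$

If $\zeta=0$, this also holds for $\lambda=0$ with the last term omitted.

*Proof.* Let $d_i=\nabla f_i(\bar x)-\nabla F(\bar x)$. Convexity and the identities $\sum_i(x_i-\bar x)=0$ and $\sum_id_i=0$ give

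$$\frac1n\sum_if_i(x_i)\ge F(\bar x)+\frac1n\sum_i\langle d_i,x_i-z\rangle .$$

Apply Young's inequality to each inner product, and then Assumption 2. ∎

**Lemma 2 (Maurey).** Let $\phi$ be $L$-smooth with respect to $\|\cdot\|$, and let $y_1,\dots,y_T$ be independent random points of $\mathcal D$. Then

$$\mathbb E\,\phi\Big(\frac1T\sum_ty_t\Big)\le\phi\Big(\frac1T\sum_t\mathbb Ey_t\Big)+\frac{2L}T .$$

*Proof.* Replace $\mathbb Ey_t$ by $y_t$, one index at a time. In each replacement, the linear term has mean zero and the remainder is at most $\frac L2(2/T)^2$. ∎

Write $|g|_{\mathcal A}=\max_{s\in\mathcal A}|\langle g,s\rangle|$. Then $|\langle g,x-x'\rangle|\le2|g|_{\mathcal A}$ for $x,x'\in\mathcal D$.

**Lemma 3 (Uniform convergence).** For independent records $\omega_1,\dots,\omega_r$, not necessarily identically distributed,

$$
\mathbb E\sup_{x\in\mathcal D}\Big|\frac1r\sum_{l=1}^r\big(\nabla f(x,\omega_l)-\mathbb E\nabla f(x,\omega_l)\big)\Big|_{\mathcal A}\le C\log(2r)\sqrt{\frac{\log N}r}.
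$$

*Proof.* Fix $x\in\mathcal D$, and let $x'$ be the average of $t$ independent vertices with mean $x$. Convexity and smoothness imply [25, Theorem 2.1.5]

$$\|\nabla f(x',\omega)-\nabla f(x,\omega)\|_*^2\le2L\big(f(x',\omega)-f(x,\omega)-\langle\nabla f(x,\omega),x'-x\rangle\big).$$

By Lemma 2, the expectation over $x'$ is at most $4/t$. Hence, for any fixed sample, some realization of $x'$ satisfies

$$\frac1r\sum_l\|\nabla f(x',\omega_l)-\nabla f(x,\omega_l)\|_*^2\le \frac4t .$$

There are at most $N^t$ possible values of $x'$. Consider the functions $\omega\mapsto\pm\langle\nabla f(x,\omega),s\rangle$, which are bounded by one. For $v\le1$, their empirical $L_2$ covering number at radius $v$ is therefore $\mathcal N_v\le2N^{6/v^2}$.

Symmetrization and Dudley's entropy integral [26] bound the expected supremum by $C\big(v_0+r^{-1/2}\int_{v_0}^1\sqrt{\log\mathcal N_v}\,dv\big)$ for any $v_0\in(0,1]$. Take $v_0=r^{-1/2}$. ∎

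Define $e_i=\sup_{x\in\mathcal D}|\nabla\hat f_i(x)-\nabla f_i(x)|_{\mathcal A}$ and $\bar e=\frac1n\sum_ie_i$. Then $\mathbb E\bar e=\tilde{\mathcal O}(m^{-1/2})$. Integrating along a segment gives

$$|(\hat f_i-f_i)(x)-(\hat f_i-f_i)(x')|\le2e_i\qquad\text{for all }x,x'\in\mathcal D.\tag{6}$$

**Lemma 4 (Noisy gradients).** Suppose client $i$ holds a convex function $\psi_i$ whose gradient has Euclidean sensitivity at most $\Delta$ on $\mathcal D$. Let $\psi=\frac1n\sum_i\psi_i$. Suppose that $\pi\mapsto\psi(\sum_s\pi_ss)$ is $L'$-smooth in the $\ell_1$ norm on the simplex over $\mathcal A$. Then a $J$-round, $\rho'$-zCDP protocol finds $z\in\mathcal D$ with

$$\mathbb E\psi(z)-\min_{\mathcal D}\psi\le C\log N\Big(\frac{L'}{J^2}+\frac\Delta{\sqrt{n\rho'}}\Big).$$

*Proof.* We use Lan's accelerated stochastic approximation method with the entropy prox-function [27]. Consider a convex function on the $N$-point simplex that is $L'$-smooth in $\ell_1$. Given $J$ unbiased gradients whose errors have expected squared $\ell_\infty$ norm at most $V$, this method has expected suboptimality at most

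$$C\big(L'\log N/J^2+\sqrt{V\log N/J}\big).$$

Each client adds Gaussian noise of variance $J\Delta^2/(2\rho')$ per coordinate to each gradient. This is $\rho'$-zCDP in total. The averaged noise $\xi$ has variance $\sigma^2=J\Delta^2/(2n\rho')$ per coordinate. Since $\|s\|_2\le1$, we have $V=\mathbb E\max_s\langle\xi,s\rangle^2\le C\sigma^2\log N$. ∎

*Proof of Proposition 1.* Apply Lemma 4 with $\psi_i=\hat f_i$, $\Delta=2\sqrt p/m$, $L'=1$, $\rho'=\rho$ and $J=nm$. Then apply Lemma 3 to all $nm$ records, as in (6), to pass to the population risk. ∎

## B Proof of Theorem 1

*Privacy.* Fix the earlier messages. Each score $\langle g_i^t,s\rangle$ has sensitivity at most $2/m$, so each vertex probability changes by a factor of at most $e^{4\beta/m}$. The $T$ messages of a client are thus $8T\beta^2/m^2=\rho$-zCDP. Given the history, the other messages do not depend on this client's data.

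*Accuracy.* The sampling distribution minimizes $\mathbb E\langle g_i^t,s\rangle-H/\beta$ over distributions on $\mathcal A$. Hence, given the data and the history,

$$\mathbb E\langle g_i^t,s_i^t\rangle\le\langle g_i^t,x^*\rangle+\log N/\beta,$$

where $x^*$ minimizes $F$ over $\mathcal D$.

The function $\Phi$ in (3) is convex. Its gradient in $x_i$ is $\frac1n\big(\nabla f_i(x_i)+\lambda(x_i-\bar x)\big)$. Put $X^*=(x^*,\dots,x^*)$ and $V^t=(s_1^t,\dots,s_n^t)$. Then $\Phi(X^*)=F^*$ and

$$\mathbb E\langle\nabla\Phi(X^t),V^t-X^*\rangle\le\kappa:=\log N/\beta+2\,\mathbb E\bar e .$$

The diameter of $\mathcal D$ is at most $2$ in both norms, so

$$\Phi(X^{t+1})\le\Phi(X^t)+\eta_t\langle\nabla\Phi(X^t),V^t-X^t\rangle+2\eta_t^2(L+\lambda).$$

By convexity, $E_t=\mathbb E\Phi(X^t)-F^*$ satisfies $E_{t+1}\le(1-\eta_t)E_t+\eta_t\kappa+2\eta_t^2(L+\lambda)$. Multiplying by $t(t+1)$ gives

$$t(t+1)E_{t+1}\le(t-1)tE_t+2t\kappa+8(L+\lambda).$$

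Summing yields $E_{T+1}\le\kappa+8(L+\lambda)/T$. Lemma 1 with $z=\bar x^{T+1}$ now gives

$$\mathbb EF(\hat x)-F^*\le\frac{8L}T+\frac{4\zeta}{\sqrt T}+\frac{\log N}m\sqrt{\frac{8T}\rho}+2\,\mathbb E\bar e .$$

Substituting the value of $T$ completes the proof. ∎

## C Proof of Theorem 2

### C.1 Privacy

**Lemma 5 (Sensitivity).** For fixed candidate sets, splits and $z$, the Euclidean sensitivities of $\nabla\psi_i(z)$ and $w_i$ are at most $\sqrt{\lambda\beta}/m$ and $\beta\sqrt T/m$, respectively.

*Proof.* Let $G,G'$ be the objectives in (4) for two neighboring datasets, with minimizers $u,u'$. Put $x=x(u)$, $x'=x(u')$ and $d^2=\frac1T\sum_t\|u_t-u_t'\|_1^2$. Negative entropy is $1$-strongly convex in $\ell_1$, so optimality of $u$ gives

$$G(u')-G(u)\ge\frac\lambda2\|x-x'\|_2^2+\frac{d^2}{2\beta}.$$

The same bound holds for $G'(u)-G'(u')$. The difference of the two empirical losses is $(2/m)$-Lipschitz on $\mathcal D$, and $\|x-x'\|\le\frac1T\sum_t\|u_t-u_t'\|_1\le d$. Adding the two inequalities gives

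$$\lambda\|x-x'\|_2^2+d^2/\beta\le2d/m .$$

It follows that $d\le2\beta/m$, and that

$$\lambda\|x-x'\|_2^2\le\max_{d\ge0}\,(2d/m-d^2/\beta)=\beta/m^2 .$$

The gradient changes by $\lambda\|x-x'\|_2\le\sqrt{\lambda\beta}/m$. The $t$-th entry of $w_i$ changes by at most $\frac12\|u_t-u_t'\|_1$, so $w_i$ changes by at most $\sqrt T d/2\le\beta\sqrt T/m$. ∎

By Lemma 5, each consensus phase and each vote is $\rho'$-zCDP. The total is $2K\rho'=\rho$.

### C.2 The loss in one stage

The parameters (5) satisfy

$$
\frac LT\le\alpha,\qquad\frac{\zeta^2}{\lambda}\le\alpha,\qquad\frac\lambda{J^2}\le\alpha,\qquad\frac{\sqrt{\lambda\beta}}{M_0}\le\frac{1+\zeta/\alpha}{M_0}\le2\alpha,\qquad T\beta^2\le\frac1{\alpha^2}+\frac L{\alpha^3}\le2M_0^2.\tag{7}
$$

Define $\mathrm{OPT}(B)=\min_{u\in\mathcal U(B)}F(x(u))$. Initially, $\mathrm{OPT}(B)=F^*$.

**Lemma 6.** Let $B$ and $B^+$ be the candidate sets before and after a stage. Conditionally on the data and the earlier stages,

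$$\mathbb E\,\mathrm{OPT}(B^+)\le\mathrm{OPT}(B)+C\alpha\log N+2\bar e .$$

*Proof.* We follow the three steps of the stage.

**(a) Consensus.** Let $\chi=\psi(z)-\min_{\mathcal D}\psi$. Lemma 4 applies with $L'=\lambda$ and $\Delta=\sqrt{\lambda\beta}/m$. Since $m\sqrt{n\rho'}\ge M_0$, (7) gives $\mathbb E\chi\le C\alpha\log N$.

Let $u^\circ$ attain $\mathrm{OPT}(B)$. Put $x^\circ=x(u^\circ)$ and $x_i=x(u_i(z))$. Using $u^\circ$ in (4) shows that $\psi_i(x^\circ)\le\hat f_i(x^\circ)$. Entropies lie in $[0,\log N]$, so

$$\frac1n\sum_i\Big[\hat f_i(x_i)+\frac\lambda2\|x_i-z\|_2^2\Big]\le\psi(z)+\frac{\log N}\beta\le\frac1n\sum_i\hat f_i(x^\circ)+\chi+\frac{\log N}\beta .$$

Apply (6) to $x_i$ and $x^\circ$, and then Lemma 1. The average $\bar u=\frac1n\sum_iu_i(z)$ belongs to $\mathcal U(B)$ and satisfies

$$F(x(\bar u))\le\mathrm{OPT}(B)+\chi+\frac{\log N}\beta+\frac{\zeta^2}{2\lambda}+2\bar e.\tag{8}$$

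**(b) Vote.** Condition on $z$. The $t$-th averaged vote equals $\bar u_t(B_t^1)$ plus Gaussian noise. By (7), the noise variance is

$$\frac{T\beta^2}{2nm^2\rho'}\le\frac1{32\log(2m)}.$$

Call $t$ *bad* if $\bar u_t(C_t)<1/4$. At most one half has mass below $1/4$, and selecting it requires noise of at least $1/4$ in a specified direction. Hence each $t$ is bad with probability at most $1/(2m)$.

Obtain $u'$ from $\bar u$ by replacing each bad block with the uniform distribution on $C_t$. Then $u_t'(C_t)\ge1/4$ for every $t$. Each replacement changes $F$ by at most $2/T$, so

$$\mathbb EF(x(u'))\le F(x(\bar u))+1/m.\tag{9}$$

**(c) Commit.** Condition also on the votes. Let $v_t$ be $u_t'$ conditioned on $C_t$. Because $u_t'(C_t)\ge1/4$, we have $v_t/4\le u_t'$ pointwise. Thus

$$u_t'=\tfrac14v_t+\tfrac34v_t'$$

for a probability distribution $v_t'$ on $B_t$. Set $\tilde u_t=v_t$ if the server commits in block $t$, and $\tilde u_t=v_t'$ otherwise. Then $\tilde u\in\mathcal U(B^+)$. Its blocks are independent, with $\mathbb E\tilde u_t=u_t'$. Lemma 2 gives

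$$\mathbb E\,\mathrm{OPT}(B^+)\le\mathbb EF(x(\tilde u))\le F(x(u'))+2L/T.\tag{10}$$

Combine (7)–(10) and use $1/m\le\alpha$. ∎

### C.3 Completing the proof

A block becomes a singleton after at most $\lceil\log_2N\rceil\le K/8$ commitments. Its number of commitments is binomial with mean $K/4$. By the Chernoff bound, it fails to become a singleton with probability at most $e^{-K/32}\le1/m$.

The arbitrary final choice in such a block adds at most $2/T$ to $F$, relative to an optimal element of the final $\mathcal U(B)$. Summing Lemma 6 over the stages gives

$$\mathbb EF(\hat x)-F^*\le K\big(C\alpha\log N+2\,\mathbb E\bar e\big)+2/m=\tilde{\mathcal O}(\alpha).$$

Finally, $M_0\le M\le\tilde{\mathcal O}(M_0)$, so $R(M)\le\alpha\le\tilde{\mathcal O}(R(M))$. There are $K(J+1)$ rounds, and the output averages $T$ vertices. ∎

## D Proof of Theorem 3

The upper bound follows from Theorem 2, Proposition 1 and the trivial bound $F(\hat x)-F^*\le2$. For the lower bound, fix a private protocol. We write $\gtrsim$ for inequalities up to universal constants, and embed $\mathbb R^k$ in $\mathbb R^p$ by padding with zeros.

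All instances below have finitely many possible datasets. Each client's message distribution is therefore dominated by its uniform mixture over that client's datasets. Multiplying the conditional densities shows that the transcript has a density

$$P(\pi\mid S_1,\dots,S_n)=\prod_{i=1}^n g_i(\pi,S_i)\tag{11}$$

with respect to a measure that does not depend on the data. In particular, independent datasets remain independent given $\Pi$.

We use the following *two-point bound*. Suppose two instances have objectives $cx_j$ and $-cx_j$, with $c>0$, and their transcripts have total variation distance at most $v$. Then one of them has expected excess risk at least $c(1-v)$. Indeed, the two excess risks are nonnegative and sum to $2c$ at every output.

### D.1 Privacy limits the information in the transcript

**Lemma 7.** Let all records be independent. For each client, let $W_i=\sum_{l=1}^mW_{il}$, where $W_{il}\in\mathbb R^k$ is a function of its first $l$ records. Suppose that $\|W_{il}\|_2\le b\sqrt k$ and that, conditionally on the first $l-1$ records,

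$$\mathbb EW_{il}=0,\qquad\mathbb E|\langle v,W_{il}\rangle|\le\gamma\|v\|_2\quad\text{for all }v .$$

Then $U_i(\Pi)=\mathbb E[W_i\mid\Pi]$ satisfies

$$\sum_{i=1}^n\mathbb E\|U_i\|_2^2\le8M^2\gamma^2+8b^2k\,nm^2\delta .$$

*Proof.* Fix $i$ and put $A^2=\mathbb E\|U_i\|_2^2=\sum_l\mathbb E\langle U_i(\Pi),W_{il}\rangle$. Fix $l$, and let $\Pi'$ be the transcript of a new run in which $\omega_{il}$ is independently resampled.

Given all records, including the resampled one, let $P,P'$ be the laws of $\Pi,\Pi'$. As measures,

$$|P-P'|\le(e^\varepsilon-1)P'+Q,\qquad Q:=(P-e^\varepsilon P')_++(e^{-\varepsilon}P'-P)_+ .$$

We have $Q\le P+P'$, and privacy bounds the mass of $Q$ by $2\delta$. Write $\phi(\pi)=\langle U_i(\pi),W_{il}\rangle$. Averaging over the records and using Cauchy-Schwarz and $e^\varepsilon-1\le2\varepsilon$, we get

$$\mathbb E\phi(\Pi)\le\mathbb E\phi(\Pi')+2\varepsilon\,\mathbb E|\phi(\Pi')|+\sqrt{2\delta\,\big(\mathbb E\phi(\Pi)^2+\mathbb E\phi(\Pi')^2\big)} .$$

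The transcripts $\Pi$ and $\Pi'$ have the same marginal law. Given the first $l-1$ records of client $i$, $\Pi'$ is independent of $W_{il}$. Therefore $\mathbb E\phi(\Pi')=0$ and $\mathbb E|\phi(\Pi')|\le\gamma A$. Both second moments are at most $b^2kA^2$.

Summing over $l$ gives $A\le2m(\varepsilon\gamma+b\sqrt{k\delta})$. Square this inequality and sum over $i$. ∎

For $a\in[-\frac12,\frac12]^k$ and $\theta\in(0,1]$, define a distribution $\mathcal Q_a$ as follows. With probability $1-\theta$, the record is $0$. Otherwise it has independent $\pm1$ coordinates with means $a_j$. Its mean is $\theta a$.

Let $P_a$ be the law of the transcript when all records are drawn from $\mathcal Q_a$. Let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and recall that $h$ dominates total variation. Write $a^{j,t}$ for $a$ with its $j$-th coordinate replaced by $t$, and set

$$h_j(a)=\sup_{t,t'\in[-1/2,1/2]}h(P_{a^{j,t}},P_{a^{j,t'}}).$$

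**Lemma 8.** If $\theta\le\sqrt k/(20M)$ and $a$ is uniform on the cube, then $\frac1k\sum_j\mathbb E\,h_j(a)\le0.1$.

*Proof.* The score of one record has coordinates $\omega_j/(1+a_j\omega_j)$. It vanishes when $\omega=0$. Otherwise its coordinates are independent, centered, bounded by $2$, and of variance at most $4/3$. Lemma 7 thus applies to these scores with $b=2$ and $\gamma^2=4\theta^2/3$.

The score of the transcript is $\sum_iU_i$. For $i\ne i'$, conditional independence gives $\mathbb E\langle U_i,U_{i'}\rangle=\mathbb E\langle W_i,W_{i'}\rangle=0$. The Fisher information matrix $I(a)$ of the transcript therefore satisfies

$$\operatorname{tr}I(a)\le11M^2\theta^2+32k\,nm^2\delta\le0.04\,k .$$

For each transcript, its density is a polynomial in $a$ that is either identically zero or positive on the cube. Applying Cauchy-Schwarz to the derivative of its square root gives

$$h_j(a)^2\le\frac14\int_{-1/2}^{1/2}I_{jj}(a^{j,t})\,dt .$$

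Hence $\frac1k\sum_j\mathbb E\,h_j(a)^2\le0.01$, and Jensen's inequality completes the proof. ∎

### D.2 The heterogeneity term

Fix $k\le p$. For $\zeta>0$, let $\theta=\min\{1,\ \zeta/\sqrt k,\ \sqrt k/(20M)\}$. Use the loss $f(x,\omega)=\langle\omega,x\rangle$.

Assign the sign $+1$ to $n_0=\lfloor n/2\rfloor$ clients, the sign $-1$ to another $n_0$ clients, and $0$ to any remaining client. Each client multiplies its records by its sign before running the protocol. The combined procedure is still a private protocol. By Lemma 8, there are $a,a'$ that differ only in one coordinate $j$, with $a_j=\frac12$, $a_j'=-\frac12$ and $h(P_a,P_{a'})\le0.1$.

Let $P_{a,a'}$ be the law of the transcript when the positive clients sample from $\mathcal Q_a$ and all others sample from $\mathcal Q_{a'}$. By (11), its density has the form $A_a(\pi)B_{a'}(\pi)$. The pairs $(P_{a,a'},P_{a',a})$ and $(P_{a,a},P_{a',a'})$ thus have the same Hellinger affinity, $\int\sqrt{A_aA_{a'}B_aB_{a'}}$. Consequently,

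$$h(P_{a,a'},P_{a',a})=h(P_a,P_{a'})\le0.1 .$$

The two mixed instances have objectives $\pm\frac{n_0}n\theta x_j$. They satisfy Assumption 2, because every coordinate of $\nabla f_i-\nabla F$ is at most $\theta$ in absolute value and only $k$ coordinates can be nonzero. The two-point bound gives

$$\mathcal R\ge0.3\min\{1,\ \zeta/\sqrt k,\ \sqrt k/(20M)\}.\tag{12}$$

If $\zeta M\ge1$, take $k=\min\{p,\lfloor\zeta M\rfloor\}$. Then $\zeta/\sqrt k\ge\sqrt k/M$, and

$$\mathcal R\gtrsim\min\{1,\ \sqrt p/M,\ \sqrt{\zeta/M}\}.\tag{13}$$

If $\zeta M<1$, then $\sqrt{\zeta/M}<1/M$, and (13) follows from (14) below.

### D.3 The linear and curvature terms

From now on, all clients have the same distribution, so Assumption 2 holds for every $\zeta$.

First take $k=1$, $\theta=\min\{1,1/(20M)\}$, the linear loss, and $a=\pm\frac12$. Lemma 8 and the two-point bound give

$$\mathcal R\gtrsim\min\{1,1/M\}.\tag{14}$$

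Next suppose $LM\ge1$. Take $k=\min\{p,\lfloor(LM)^{2/3}\rfloor\}$ and $\theta=\sqrt k/(20M)$, so that $\theta k\le L$. Let all records come from $\mathcal Q_a$, and use

$$f(x,\omega)=\frac{\theta k}4\|x\|_2^2-\frac12\langle\omega,x\rangle .$$

This loss satisfies Assumption 1. The minimizer of $F$ is $a/k\in\mathcal D$, and

$$F(\hat x)-F^*\ge\frac\theta{4k}\sum_{j=1}^k(k\hat x_j-a_j)^2 .$$

Let $a$ be uniform on the cube. If the transcript were drawn from $P_{a^{j,0}}$, then $\hat x$ would be independent of $a_j$, and $|k\hat x_j-a_j|\ge\frac14$ would have probability at least $\frac12$. Under $P_a$, this probability is therefore at least $\frac12-\mathbb E\,h_j(a)$. By Lemma 8, the average excess risk is at least $\theta/160$. Hence

$$\mathcal R\gtrsim\min\{1,\ \sqrt p/M,\ (L/M^2)^{1/3}\}.\tag{15}$$

For $LM<1$, this follows from (14).

### D.4 The sampling terms

Use the linear loss with records in $\{\pm1\}^p$, and set

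$$\theta=\min\Big\{\frac{\sqrt p}{60M},\ \frac1{\sqrt{18m\log(40n)}}\Big\}\le\frac18 .$$

Under the null distribution, the records are uniform. For $j\le p$ and $\sigma=\pm1$, the alternative $(j,\sigma)$ gives each record the density $1+\sigma\theta\omega_j$ relative to the null. Its objective is $\sigma\theta x_j$. Let $P_0$ and $P_{j,\sigma}$ be the laws of the transcript.

**(a) Stopping the likelihood ratio.** Fix $\sigma$. Let $\Lambda_{ilj}$ be the likelihood ratio of the first $l$ records of client $i$, stopped when it first leaves $[\frac12,2]$. Under the null, it is a martingale in $l$, with mean one and values at least $1/3$.

Thus $\Lambda_{imj}$ is the density of a distribution on $S_i$. That distribution follows the alternative until the stopping time and the null afterwards. Let $\tilde P_{j,\sigma}$ be the law of the transcript when all clients independently use it.

Under the alternative, the increments of the unstopped log-likelihood ratio have mean in $[0,\theta^2]$ and range at most $3\theta$. Since $m\theta^2<0.02$, stopping requires their centered sum to exceed $\frac12$ in absolute value. By Hoeffding's maximal inequality, this has probability at most $2e^{-1/(18m\theta^2)}\le1/(20n)$. A union bound over the clients gives

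$$\mathrm{TV}(P_{j,\sigma},\tilde P_{j,\sigma})\le0.05 .$$

**(b) Comparison with the null.** Apply Lemma 7 under the null to $W_{il}=(\Lambda_{ilj}-\Lambda_{i,l-1,j})_{j\le p}$. Given the past, its coordinates are independent signs multiplied by coefficients of size at most $2\theta$. We may therefore take $\gamma=b=2\theta$ and $k=p$.

Conditional independence of the datasets gives $d\tilde P_{j,\sigma}/dP_0=\prod_i(1+U_{ij})$. Here $\mathbb E_0U_{ij}=0$ and $U_{ij}\ge-\frac23$. On this range, $-\log(1+v)\le-v+v^2$. Hence

$$\frac1p\sum_j\mathrm{KL}(P_0\|\tilde P_{j,\sigma})\le\frac1p\sum_i\mathbb E_0\|U_i\|_2^2\le\frac{32M^2\theta^2}p+32\theta^2nm^2\delta\le0.01 .$$

For some $j$, the two divergences with $\sigma=\pm1$ sum to at most $0.02$. Pinsker's inequality and part (a) give $\mathrm{TV}(P_{j,+1},P_{j,-1})\le0.3$. The two-point bound yields

$$\mathcal R\gtrsim\min\big\{\sqrt p/M,\ 1/\sqrt{m\log(40n)}\big\}.\tag{16}$$

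**(c) The non-private term.** Use the alternatives $(1,\pm1)$ with $\theta=1/(4\sqrt{nm})$ instead. For each, the divergence of the entire dataset from the null is at most $nm\theta^2=1/16$. Pinsker's inequality and the two-point bound give $\mathcal R\gtrsim1/\sqrt{nm}$.

Combining this with (13)–(16), and using $\min\{A,\sum_lB_l\}\le\sum_l\min\{A,B_l\}$ for nonnegative numbers, proves Theorem 3. ∎

### D.5 Proof of Corollary 1

The case $\zeta=0$ is Theorem 3. Otherwise, let $\tau=(\zeta^q/M^2)^{1/(q+2)}$.

For the upper bound, split each $d_i$ in the proof of Lemma 1 into its entries of magnitude at most $\tau$ and the remainder. The first part contributes at most $2\tau$ to $|\langle d_i,x_i-z\rangle|$. The remainders have mean squared Euclidean norm at most $\zeta^q\tau^{2-q}=M^2\tau^4$. Lemma 1 thus holds with heterogeneity $\zeta'=M\tau^2$ and an additional term $2\tau$. This lemma is the only use of Assumption 2 in Appendix C. Running Algorithm 2 with $\zeta'$ gives the claimed bound, since $\sqrt{\zeta'/M}=\tau$.

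For the lower bound, the instances in Appendix D.2 have $\|\nabla f_i-\nabla F\|_q\le\theta k^{1/q}$. Hence (12) holds with $\zeta k^{-1/q}$ in place of $\zeta/\sqrt k$. If $\zeta M\ge1$, choose $k=\min\{p,\lfloor(\zeta M)^{2q/(q+2)}\rfloor\}$ to obtain $\mathcal R\gtrsim\min\{1,\sqrt p/M,\tau\}$. If $\zeta M<1$, then $\tau<1/M$ and (14) applies. The remaining lower bounds use identical clients and are unchanged. ∎
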